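\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Rp}{\mathbb{R}^p}
\newcommand{\TX}{\mathcal{T}_{\X}}
\newcommand{\NX}{\mathcal{N}_{\X}}
\newcommand{\tp}{^\top}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{lin}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assumpt}[theo]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[theo]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of Quadratic Convergence for an Alternating
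Projection Method on Nonconvex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the alternating projection method of Xiao, Wang, Tang and Toh for
solving $c(x)=0$ over a closed, possibly non-regular set $\X\subseteq\Rn$.
Their main theorem states that the method converges quadratically near a
nondegenerate solution. We give a short, self-contained proof. Each iterate is
surrounded by a ball whose radius is a fixed multiple of its residual, and a
single computation shows that these balls are nested. No error bound or
transversality theorem is needed. The proof covers the original neighborhood of
initial points, and gives Q-quadratic convergence of the iterates themselves,
from the first step and with an explicit constant.
\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{Prob}
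  \text{find } x\in\K:=\X\cap\M,\qquad \M:=\{x\in\Rn: c(x)=0\},
\end{equation}
in the setting of Xiao, Wang, Tang and Toh \cite{XWTT}.

\begin{assumpt}\label{Ass_X}
\begin{enumerate}
  \item[(1)] The set $\X\subseteq\Rn$ is closed.
  \item[(2)] The mapping $c:\Rn\to\Rp$ is differentiable, and its transposed
  Jacobian $\nabla c:\Rn\to\mathbb{R}^{n\times p}$ is locally Lipschitz.
\end{enumerate}
\end{assumpt}

The classical way to solve \eqref{Prob} is to project onto $\X$ and $\M$ in
turn. Near a transversal intersection this converges linearly, even without
convexity \cite{LLM,DIL}. Schost and Spaenlehauer \cite{SS} obtain a quadratic
rate for a fixed-rank manifold and an affine space by adding a Newton step. The
method of \cite{XWTT} attains that rate for nonlinear $c$ and non-regular $\X$.
More recently, Chen, He and Huang \cite{CHH} have built retractions from related
iterations on smooth manifolds. Zheng and Chen \cite{ZC} have analyzed a
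regularized variant of \cite{SS} for a $C^2$ manifold and an affine space under
intrinsic transversality.

A second body of work treats nonlinear equations with nonisolated solutions by
Levenberg--Marquardt and related methods \cite{FY,FFH}. There one assumes an
\emph{error bound}: the distance to the solution set is at most a multiple of
the residual. The analyses in \cite{XWTT,ZC} also take an error bound as an
input, which they obtain from transversality theory. This suggests a question.
\begin{quote}
  Does the quadratic rate in \cite{XWTT} follow from the update formula
  directly, without first establishing an error bound?
\end{quote}

\subsection{Motivation}

We first recall the method. A point $x\in\K$ is \emph{nondegenerate} if
\begin{equation}\label{Eq_nondeg}
  \nabla c(x)\tp\lin(\TX(x))=\Rp .
\end{equation}
Here $\TX$ is the Clarke tangent cone, and below $\NX$ is the limiting normal
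cone. The geometry of $\X$ enters the method through a \emph{projective mapping}
$Q:\X\to\mathbb{R}^{n\times n}$, defined by the following conditions
\cite[Assumption 1.2]{XWTT}.

\begin{assumpt}\label{Ass_Q}
The mapping $Q$ is continuous, and there is a locally bounded
$\rho:\X\to\mathbb{R}_+$ such that, at each $y\in\X$,
\begin{enumerate}
  \item[(1)] $Q(y)$ is symmetric positive semidefinite, with null space
  $\operatorname{span}\NX(y)$;
  \item[(2)] $\dist(y+Q(y)d,\X)\le\rho(y)\norm{d}^2$ whenever $\norm{d}\le1$.
\end{enumerate}
\end{assumpt}

Let $\tau:[0,\infty)\to[0,\infty)$ be locally Lipschitz and strictly increasing,
with $\tau(0)=0$. Every such function admits a constant $L_\tau>0$ with
\begin{equation}\label{Eq_tau}
  \tau(t)\le L_\tau t\qquad(0\le t\le1).
\end{equation}
We fix one; Remark \ref{Rmk_tau} compares it with the $L_\tau$ of \cite{XWTT}.
For $y\in\X$, put $G(y):=\nabla c(y)\tp Q(y)\nabla c(y)$ and
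\begin{equation}\label{Eq_A}
  \A(y):=y-Q(y)\nabla c(y)\big(G(y)+\tau(\norm{c(y)})I_p\big)^{-1}c(y).
\end{equation}
Given a locally bounded $\xi:\Rn\to\mathbb{R}_+$, the iteration is
\begin{equation}\label{Eq_scheme}
  x_{k+1}\in\Pi_\X(\A(x_k)+r_k),\qquad \norm{r_k}\le\xi(x_k)\norm{c(x_k)}^2 .
\end{equation}
Any such error $r_k$ and any choice of nearest point are allowed.

The main theorem of \cite{XWTT}, Theorem 3.9 there, attaches explicit
neighborhoods $\Xi_x\subseteq\Omega_x$ in $\X$ to each nondegenerate $x\in\K$.
It asserts that every sequence \eqref{Eq_scheme} starting in $\Xi_x$ converges
quadratically to $\K\cap\Omega_x$. The only proof we know in this generality is
the original one, which rests on seven lemmas and a proposition. After
estimating a single Newton step, it
\begin{enumerate}
  \item[(i)] compares the perturbed projection with an exact one;
  \item[(ii)] sums the step lengths within an induction to confine the iterates;
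  \item[(iii)] passes from $\norm{c(\cdot)}$ to $\dist(\cdot,\M)$ by an error
  bound proved for $\M$;
  \item[(iv)] passes from $\dist(\cdot,\M)$ to $\dist(\cdot,\K)$ by two cited
  results: nondegeneracy implies transversality, and transversality implies an
  error bound for $\K$ (see \cite{DIL}).
\end{enumerate}

\subsection{Contribution}

We replace (i)--(iv) by one observation: for a suitable constant $\kappa$,
\begin{equation}\label{Eq_nested}
  \B\big(x_{k+1};\kappa\norm{c(x_{k+1})}\big)\subseteq
  \B\big(x_k;\kappa\norm{c(x_k)}\big).
\end{equation}
The first ball confines all the iterates, and the point common to all the balls
is their limit. That point is feasible and lies within $\kappa\norm{c(x_k)}$ of
$x_k$, so the iteration supplies its own error bound. We obtain
$\norm{x_{k+1}-x^*}\le C\dist(x_k,\K)^2$ for all $k\ge0$, with $C$ explicit.
Only linear algebra, Taylor's formula and compactness are used.

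The underlying idea is classical. Building a nearby solution from steps that are
controlled by a decaying residual goes back to Lyusternik \cite{Lyu} and Graves
\cite{Gra}. Polyak and Tremba \cite{PT} analyze Newton's method for
unconstrained underdetermined equations in this way. Nested balls are familiar
from proofs of the Newton--Kantorovich theorem, and the inequality behind
\eqref{Eq_nested} is the condition in Caristi's fixed point theorem \cite{Car}.
A rate estimate of the same form as ours appears in \cite[Theorem 4.6]{ZC} for
the method studied there. Our elementary bounds on $\A(y)$ are those of
\cite[Lemmas 3.4--3.6]{XWTT}, and we derive them in full. Our contribution is to
show that these bounds already give \eqref{Eq_nested}, and with it the whole
theorem.

\subsection{Organization}

Section \ref{Sec_pre} fixes notation. Section \ref{Sec_conv} proves the theorem
and checks that it covers the neighborhoods of \cite{XWTT}. Section
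\ref{Sec_concl} concludes.

\section{Preliminaries}\label{Sec_pre}

Vectors carry the Euclidean norm and matrices the operator norm. We write
$\B(y;t)$ for the closed ball of center $y$ and radius $t\ge0$. For a nonempty
closed set $\mathcal C$, the set of its points nearest to $y$ is
$\Pi_{\mathcal C}(y)$. For a convex cone $\mathcal C$, we put
$\lin(\mathcal C):=\mathcal C\cap(-\mathcal C)$.

We use the standard cones \cite[Chapter 6]{RW}, and need only their definitions.
A vector $v$ belongs to $\TX(x)$ if for every $\varepsilon>0$ there is $\eta>0$
such that
\begin{equation}\label{Eq_Clarke}
  \dist(y+tv,\X)\le\varepsilon t
  \qquad\text{for all } y\in\X\cap\B(x;\eta),\ 0<t\le\eta .
\end{equation}
A vector $w$ is a \emph{regular normal} at $y\in\X$ if
$\inner{w,z-y}\le o(\norm{z-y})$ as $z\to y$ in $\X$. The cone $\NX(x)$ consists
of all limits of regular normals at points of $\X$ tending to $x$.

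\section{Convergence analysis}\label{Sec_conv}

Throughout this section, Assumptions \ref{Ass_X} and \ref{Ass_Q} are in force
and $x\in\K$ is a fixed nondegenerate point. Section \ref{Sub_const} introduces
the constants, Section \ref{Sub_quad} proves convergence, and Section
\ref{Sub_compare} compares the radii with those of \cite{XWTT}.

\subsection{Constants and basic properties}\label{Sub_const}

Nondegeneracy is used only in the next lemma. It is \cite[Lemma 3.1]{XWTT}, and
we prove it from the definitions, since the easy half of tangent--normal
polarity suffices.

\begin{lem}\label{Le_pd}
The matrix $G(x)$ is positive definite.
\end{lem}

\begin{proof}
Take $v\in\TX(x)$ and $\varepsilon,\eta$ as in \eqref{Eq_Clarke}. Let $w$ be a
regular normal at $y\in\X\cap\B(x;\eta)$, and let $z_t\in\Pi_\X(y+tv)$. As
$t\downarrow0$ we have $\norm{z_t-y}=O(t)$, so
\[
  t\inner{w,v}=\inner{w,z_t-y}+\inner{w,y+tv-z_t}
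  \le o(t)+\varepsilon t\norm{w}.
\]
Thus $\inner{w,v}\le\varepsilon\norm{w}$, and this passes to every limit
$w\in\NX(x)$. Since $\varepsilon$ is arbitrary, $\inner{w,v}\le0$ for all
$w\in\NX(x)$ and $v\in\TX(x)$. Hence $\lin(\TX(x))$ is orthogonal to
$\operatorname{span}\NX(x)$, the null space of $Q(x)$.

Clearly $G(x)\succeq0$. If $u\tp G(x)u=0$, then $\nabla c(x)u$ lies in that null
space. By \eqref{Eq_nondeg}, $u=\nabla c(x)\tp v$ for some $v\in\lin(\TX(x))$,
and so $\norm{u}^2=\inner{\nabla c(x)u,v}=0$.
\end{proof}

Let $\sigma>0$ be the least eigenvalue of $G(x)$. By continuity, we can fix
$\gamma>0$ such that $G\succeq\frac{\sigma}{2}I_p$ on $\X\cap\B(x;\gamma)$. Let
$M_Q$, $M_\rho$, $M_\xi$ be upper bounds for $\norm{Q}$, $\rho$, $\xi$ on this
set. Let $M_c>0$ be a bound for $\norm{\nabla c}$, and $L_c$ a Lipschitz
constant of $\nabla c$, on $\B(x;\gamma)$. Then, for $y,z\in\B(x;\gamma)$,
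\begin{equation}\label{Eq_Taylor}
  \norm{c(z)-c(y)}\le M_c\norm{z-y},\qquad
  \norm{c(z)-c(y)-\nabla c(y)\tp(z-y)}\le\tfrac{L_c}{2}\norm{z-y}^2 .
\end{equation}
Define
\[
  a:=\frac{2M_QM_c}{\sigma},\qquad
  b:=\frac{4M_\rho M_c^2}{\sigma^2}+2M_\xi,\qquad
  R:=\frac{2L_\tau}{\sigma}+\frac{L_ca^2}{2}+M_cb,\qquad
  \kappa:=2a+\frac1{M_c},
\]
and let $\delta$ be any number with
\begin{equation}\label{Eq_delta}
  0<\delta\le\min\Big\{\gamma,\ \frac1{M_c},\ \frac{\sigma}{2M_c^2},\
  \frac1{2M_cR}\Big\}.
\end{equation}

\subsection{Local quadratic convergence}\label{Sub_quad}

To each $y\in\X$ we attach the ball
\[
  B_y:=\B\big(y;\kappa\norm{c(y)}\big).
\]
The following proposition describes what one step of \eqref{Eq_scheme} does to
this ball.

\begin{prop}\label{Prop_step}
Let $y\in\X$ satisfy $B_y\subseteq\B(x;\delta)$, and let
$y^+\in\Pi_\X(\A(y)+r)$ with $\norm{r}\le\xi(y)\norm{c(y)}^2$. Then
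\[
  \norm{c(y^+)}\le R\norm{c(y)}^2\le\tfrac12\norm{c(y)}
  \qquad\text{and}\qquad B_{y^+}\subseteq B_y .
\]
\end{prop}

\begin{proof}
Put $s:=\norm{c(y)}$. As $c(x)=0$, we have $s\le M_c\delta$, so \eqref{Eq_delta}
gives $s\le1$, $2M_cs/\sigma\le1$ and $Rs\le\frac12$. Write
\[
  \lambda:=(G(y)+\tau(s)I_p)^{-1}c(y),\qquad d:=\nabla c(y)\lambda,\qquad
  z:=\A(y)=y-Q(y)d .
\]
Then $\norm{\lambda}\le2s/\sigma$, $\norm{d}\le2M_cs/\sigma\le1$ and
$\norm{z-y}\le as$. By Assumption \ref{Ass_Q}(2) and $M_cb\le R$,
\[
  \norm{y^+-z}\le\dist(z+r,\X)+\norm{r}\le\dist(z,\X)+2\norm{r}
  \le bs^2\le\frac{s}{2M_c}.
\]
So $z$ and $y^+$ are both within $\kappa s/2$ of $y$. In particular they lie in
$B_y$, where \eqref{Eq_Taylor} applies. Since
$c(y)+\nabla c(y)\tp(z-y)=c(y)-G(y)\lambda=\tau(s)\lambda$, we get
\[
  \norm{c(y^+)}\le\norm{c(z)}+M_c\norm{y^+-z}
  \le\tau(s)\norm{\lambda}+\tfrac{L_c}{2}a^2s^2+M_cbs^2
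  \le Rs^2\le\frac s2 .
\]
Therefore $\norm{y^+-y}+\kappa\norm{c(y^+)}\le\kappa s$, which means that
$B_{y^+}\subseteq B_y$.
\end{proof}

The main theorem follows by intersecting the balls.

\begin{theo}\label{Theo_main}
Under Assumptions \ref{Ass_X} and \ref{Ass_Q}, let $x\in\K$ be nondegenerate and
let $\delta$ satisfy \eqref{Eq_delta}. Let $x_0\in\X$ with
$\norm{x_0-x}\le\delta/(2+2aM_c)$. Then the iteration \eqref{Eq_scheme} is well
defined, and every sequence it generates stays in $\X\cap\B(x;\delta)$ and
converges to a point $x^*\in\K\cap\B(x;\delta)$. Moreover,
\begin{equation}\label{Eq_rate}
  \norm{x_{k+1}-x^*}\le\kappa RM_c^2\,\dist(x_k,\K)^2
  \qquad\text{for all }k\ge0 .
\end{equation}
\end{theo}

\begin{proof}
We have $B_{x_0}\subseteq\B(x;\delta)$, because
\[
  \norm{x_0-x}+\kappa\norm{c(x_0)}\le(1+\kappa M_c)\norm{x_0-x}
  =(2+2aM_c)\norm{x_0-x}\le\delta .
\]
Applying Proposition \ref{Prop_step} repeatedly gives
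$\B(x;\delta)\supseteq B_{x_0}\supseteq B_{x_1}\supseteq\cdots$, with each
$B_{x_{k+1}}$ having at most half the radius of $B_{x_k}$. These compact balls
have a common point $x^*$, and
\begin{equation}\label{Eq_eb}
  \norm{x_k-x^*}\le\kappa\norm{c(x_k)}\longrightarrow0 .
\end{equation}
Since $\X$ is closed and $c$ is continuous, $x^*\in\K$. The ball $B_{x_k}$ thus
meets $\K$, so it contains a point of $\K$ nearest to its center. Comparing
$x_k$ with that point in \eqref{Eq_Taylor} gives
$\norm{c(x_k)}\le M_c\dist(x_k,\K)$. Hence
\[
  \norm{x_{k+1}-x^*}\le\kappa\norm{c(x_{k+1})}\le\kappa R\norm{c(x_k)}^2
  \le\kappa RM_c^2\dist(x_k,\K)^2 .\qedhere
\]
\end{proof}

\subsection{Recovering the original neighborhoods}\label{Sub_compare}

We now express the neighborhoods of \cite[Table 1]{XWTT} in our notation. There,
$\gamma_x$ is the supremum of the admissible radii $\gamma\le1$, and
$M_c,L_c,M_Q,M_\rho,M_\xi$ are the best constants on $\B(x;\gamma_x)$. With
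$R_x:=R+8M_\rho M_c^3/\sigma^2$, the radius used is
\[
  \delta_x=\min\Big\{\frac{\gamma_x}{2},\ \frac1{M_c},\ \frac{\sigma}{2M_c^2},\
  \frac1{2M_cR_x},\ \frac{\sigma_{\min}(\nabla c(x))}{6L_c},\
  \frac{\gamma_x\sigma}{\sigma+4M_QM_c^2},\
  \frac{M_Q\sigma}{4M_\rho M_c^2+M_\xi\sigma^2}\Big\},
\]
where a term with zero denominator is read as $+\infty$. The neighborhoods are
\[
  \Omega_x=\X\cap\B(x;\delta_x),\qquad
  \Xi_x=\X\cap\B\Big(x;\frac{\delta_x}{2+16aM_c}\Big).
\]
The next statement contains \cite[Theorem 3.9]{XWTT}.

\begin{coro}\label{Coro}
Every sequence \eqref{Eq_scheme} with $x_0\in\Xi_x$ stays in $\Omega_x$ and
converges to some $x^*\in\K\cap\Omega_x$. If $e_k$ denotes any one of
$\dist(x_k,\K)$, $\dist(x_k,\K\cap\Omega_x)$ and $\norm{x_k-x^*}$, then
$e_{k+1}\le\kappa RM_c^2e_k^2$ for all $k\ge0$.
\end{coro}

\begin{proof}
Take $\gamma=\gamma_x/2$ and keep the constants above. Since $R\le R_x$, the
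choice $\delta=\delta_x$ satisfies \eqref{Eq_delta}. Since
$2+2aM_c\le2+16aM_c$, Theorem \ref{Theo_main} applies to every $x_0\in\Xi_x$.
In all three cases $\dist(x_k,\K)\le e_k\le\norm{x_k-x^*}$, so \eqref{Eq_rate}
gives the rate.
\end{proof}

\begin{rmk}\label{Rmk_tau}
In \cite{XWTT}, $L_\tau$ is introduced by the condition $\tau(1)\le L_\tau$, but
the proof of Lemma 3.6 there uses it in the sense of \eqref{Eq_tau}. We have
adopted the latter meaning. This excludes no function $\tau$, and the stated
radius of $\Xi_x$ would be incorrect with the former meaning.

To see this, let $\X=\mathbb{R}$, $c(y)=y$, $x=0$, $Q\equiv1$, $\rho\equiv0$ and
$\xi\equiv N:=272$. Let $\tau$ be strictly increasing and piecewise linear, with
$\tau(0)=0$, $\tau(N^{-2})=N-1$ and $\tau(1)=N$. Taking $L_\tau=N$ would give
$\delta_x=1/(8N)$ and $\Xi_x=[-N^{-2},N^{-2}]$. But at $x_0=N^{-2}$ we have
$\A(x_0)=x_0-N^{-3}$, so the admissible errors $r_k=N^{-3}$ produce a constant,
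infeasible sequence.
\end{rmk}

\section{Conclusion}\label{Sec_concl}

The quadratic convergence theorem of \cite{XWTT} follows from the positive
definiteness of $G(x)$ and a one-step estimate showing that the balls $B_{x_k}$
are nested. The argument keeps the full setting of that theorem, including
non-regular sets, set-valued projections and inexact steps. The error bound on
which the original proof relied is now a consequence: running \eqref{Eq_scheme}
from any $y\in\X$ near $x$ and taking $k=0$ in \eqref{Eq_eb} gives
$\dist(y,\K)\le\kappa\norm{c(y)}$.

\end{document}
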